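# Exact Asymptotic Rates of Spectral Dai-Yuan-Type Conjugate Gradient Methods at Nondegenerate Minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the asymptotic behavior of spectral Dai-Yuan-type conjugate gradient methods whose spectral parameter tends to a limit $\theta>1$. Suppose that the line searches are monotone and asymptotically exact, and that the iterates converge to a minimizer of a $C^2$ function where the Hessian is positive definite and not scalar. Then the ratio of successive gradient norms has a limit $\rho$, and $(1+\rho)(\theta+\rho)/((1-\rho)(\theta-\rho))$ is a quotient of two eigenvalues of that Hessian. With a constant parameter and exact line searches, the slowest of these rates is the typical one. On quadratics it occurs, under the standard initialization, whenever the first gradient has components in both extreme eigenspaces. On strongly convex functions with Hölder continuous Hessian it occurs for almost every initial point and initial descent direction. For the method of Zhou and Ni this rate is $1-6/\kappa+O(\kappa^{-2})$, where $\kappa$ is the condition number.

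## 1. Introduction

Spectral conjugate gradient methods rescale the gradient term of the search direction in the hope of converging faster. Their theory usually stops at global convergence, and the merit of a spectral parameter is judged by experiment. In this paper we compute its effect on the speed of methods of Dai-Yuan type.

We consider the problem

$$\min_{x\in\mathbb R^n} f(x),\tag{1}$$

write $g=\nabla f$, and use the following properties. The second is needed only for the almost-everywhere results.

**(P1)** The function $f$ is $C^2$, $g(x^*)=0$, and $A=\nabla^2f(x^*)$ is positive definite with distinct eigenvalues $\lambda_1<\dots<\lambda_m$, where $m\ge2$.

**(P2)** We have $\|\nabla^2f(x)-A\|=O(\|x-x^*\|^\gamma)$ near $x^*$ for some $\gamma\in(0,1]$, and $\nabla^2f(x)\ne0$ for almost every $x$.

We denote the eigenspaces of $A$ by $E_1,\dots,E_m$ and put $B=A^{-1}$ and $\kappa=\lambda_m/\lambda_1$.

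Spectral scaling originates with Barzilai and Borwein [1], and Birgin and Martínez [2] brought it into conjugate gradient methods. Combined with the formula of Dai and Yuan [3], it gives

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_{k+1}=-\theta_{k+1}g_{k+1}+\frac{\|g_{k+1}\|^2}{d_k^Ty_k}\,d_k,\tag{2}$$

where $y_k=g_{k+1}-g_k$. Zhou and Ni [4] proposed the SDYCG method, in which

$$\theta_{k+1}=\max\left\{\frac{2|g_k^Td_k|}{|d_k^Ty_k|},\ \frac{2g_{k+1}^Td_k-g_k^Td_k}{d_k^Ty_k}\right\}.\tag{3}$$

They proved sufficient descent and $\liminf\|g_k\|=0$ under the strong Wolfe conditions, but gave no rate.

The model for our results is the theorem of Akaike [5]. On a quadratic, steepest descent ends in a zigzag between the extreme eigenspaces, at a rate that depends on the starting point. Pronzato et al. [6] and Huang et al. [7] extended this to families of gradient methods. Dai and Yang [8] found a gradient method whose limiting step size is independent of a generic starting point. Forsythe [9] conjectured a similar zigzag for restarted conjugate gradients. Colbrook et al. [10] recently showed that his conjecture holds for restart lengths two and three and fails for longer ones.

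These results concern quadratics, and iterations that carry no memory from one step or cycle to the next. Without restarts, Powell [11] showed that conjugate gradients with an arbitrary first descent direction either terminate on a quadratic or converge only linearly. Das Gupta et al. [12] gave worst-case bounds for nonlinear conjugate gradient methods, and Yang and Yuan [13] found the sharp worst-case asymptotic rate of the Barzilai-Borwein method.

We ask instead for the rate of each individual run on a nonlinear function. Fix $\theta>1$ and put $r=1/\theta$. For $t\ge1$, let $\rho(t)\in[0,1)$ be the solution of

$$\frac{(1+\rho)(1+r\rho)}{(1-\rho)(1-r\rho)}=t.\tag{4}$$

The function $\rho$ is increasing. At $r=0$ and $r=1$, equation (4) gives the Kantorovich and Chebyshev factors. We prove the following.

* If $x_k\to x^*$, $\theta_k\to\theta$, and the line searches are monotone and asymptotically exact, then $\|g_{k+1}\|/\|g_k\|$ converges to one of the numbers $\rho_{ij}=\rho(\lambda_j/\lambda_i)$, $i\le j$ (Theorem 6).
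* On a quadratic, with $\theta_k=\theta$, exact line searches and $d_0=-g_0$, the pair $\lambda_i,\lambda_j$ always consists of the extreme eigenvalues present in $g_0$ (Theorem 8). Near $x^*$, the rate $\rho(\kappa)$ is stable under nonlinearity and small line search errors (Theorem 9).
* Under (P2), with $\theta_k=\theta$ and exact line searches, convergence to $x^*$ has exactly the rate $\rho(\kappa)$ for almost every $(x_0,d_0)$ (Theorem 12).

Section 2 normalizes the method and finds a quantity that increases along its quadratic model. Section 3 proves the theorems. Section 4 gives a small example, and Section 5 concludes.

## 2. The Spectral Dai-Yuan-Type Method and Its Normalized Form

We measure the line search error, the progress, and the total deviation at step $k$ by

$$l_k=\frac{g_{k+1}^Td_k}{-g_k^Td_k},\qquad q_k=\frac{\|g_{k+1}\|}{\|g_k\|},\qquad \nu_k=|l_k|+|\theta_{k+1}-\theta|.$$

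**SDY Algorithm**

*Step 1 (start).* Take $x_0$ and $d_0$ with $g_0^Td_0<0$, and let $k=0$. The standard choice is $d_0=-g_0$.

*Step 2 (move).* Pick $\alpha_k>0$ such that $f(x_{k+1})\le f(x_k)$ and $|l_k|<1$.

*Step 3 (test).* Terminate if $g_{k+1}=0$.

*Step 4 (update).* Pick $\theta_{k+1}\ge1$, form $d_{k+1}$ by (2), increase $k$, and return to Step 2.

A *run* is any sequence produced in this way. It is *exact* if $\nu_k=0$ for all $k$.

Formula (3) reads $\theta_{k+1}=\max\{2,1+2l_k\}/(1+l_k)$, so SDYCG belongs to the case $\theta=2$. Its runs are exact when its line searches are, and the strong Wolfe condition $|l_k|\le\sigma\le1/2$ gives $\nu_k\le5\sigma$.

**Lemma 1.** *Every $d_k$ is a descent direction. The vectors $p_k=d_k/(-g_k^Td_k)$ satisfy*

$$p_{k+1}=-\frac{g_{k+1}}{\|g_{k+1}\|^2}+r_k\left(p_k-l_k\frac{g_{k+1}}{\|g_{k+1}\|^2}\right),\qquad r_k=\frac1{1+(\theta_{k+1}-1)(1+l_k)},\tag{5}$$

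$$\|p_{k+1}\|^2\le\|g_{k+1}\|^{-2}+r_k^2\|p_k\|^2.\tag{6}$$

*Proof.* If $d_k$ is a descent direction, then $d_{k+1}=-\theta_{k+1}g_{k+1}+\|g_{k+1}\|^2p_k/(1+l_k)$. Hence $-g_{k+1}^Td_{k+1}=\|g_{k+1}\|^2/(r_k(1+l_k))>0$, and division gives (5). The bracket in (5) is the orthogonal projection of $p_k$ onto $g_{k+1}^\perp$, which gives (6). □

A *state* is a pair $s=(v,\pi)$ with $\|v\|=1$ and $v^T\pi=-1$. The states of a run are $s_k=(g_k/\|g_k\|,\ \|g_k\|p_k)$. Let $A_k$ be the mean of $\nabla^2f$ over the segment $[x_k,x_{k+1}]$. Since $y_k$ is a multiple of $A_kp_k$ and $p_k^Ty_k=1+l_k$, we have

$$q_kv_{k+1}=v_k+(1+l_k)\frac{A_k\pi_k}{\pi_k^TA_k\pi_k},\qquad \pi_{k+1}=-(1+r_kl_k)v_{k+1}+r_kq_k\pi_k.\tag{7}$$

To describe the quadratic model of (7), we attach to each state the quantities

$$a=\pi^TA\pi,\qquad h=v+\frac{A\pi}{a}.$$

They satisfy $h^T\pi=0$ and $h^TBh=v^TBv-1/a$.

Put $\bar r=(1+r)/2$ and $M=4/(\lambda_1(1-\bar r^2))$. Let $K$ be the compact set of states with $(v^TBv)\|\pi\|^2\le M$. A sequence in $K$ is a *$\delta$-orbit* if any two consecutive terms $s,s'$ satisfy

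$$\big\|\,\|h\|v'-h\,\big\|\le\delta,\qquad \big\|\,\pi'+v'-r\|h\|\pi\,\big\|\le\delta,\qquad h=h(s).\tag{8}$$

If (8) holds with $\delta=0$, we call $s'$ a *successor* of $s$. When $h\neq0$ the successor is unique and depends smoothly on $s$, and we denote it by $\Psi(s)$. An *orbit* is a $0$-orbit, and it is *complete* if it is indexed by $\mathbb Z$.

Every successor satisfies

$$(v'^TBv')\|\pi'\|^2\le\lambda_1^{-1}+r^2(v^TBv)\|\pi\|^2.\tag{9}$$

In particular, successors of points of $K$ lie in $K$.

**Lemma 2.** *Assume (P1) and let $\delta>0$. There are a number $\nu>0$, depending only on $A,\theta,\delta$, and a ball $\mathcal B$ about $x^*$ with the following property. If $x_k\in\mathcal B$ and $\nu_k\le\nu$ for all large $k$, then from some index on the states form a $\delta$-orbit and $|q_k-\|h(s_k)\||\le\delta$. If the hypotheses hold for all $k$ and $d_0=-g_0$, then the conclusion holds from $k=0$.*

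*Proof.* Let $F=f-f(x^*)$. By Taylor's theorem, $\lambda_1F\le\|g\|^2$ and $g^TBg\le3F$ on a small ball. For small $\nu$ we have $r_k\le\bar r$, so (6) and $F_{k+1}\le F_k$ give

$$F_{k+1}\|p_{k+1}\|^2\le\lambda_1^{-1}+\bar r^2F_k\|p_k\|^2 .$$

Thus $\limsup F_k\|p_k\|^2\le M/4$. Under the last hypothesis of the lemma, $F_k\|p_k\|^2\le M/4$ for every $k$. Since $(v_k^TBv_k)\|\pi_k\|^2\le3F_k\|p_k\|^2$, the states in question lie in $K$. There (7) differs from the successor relations by $O(\nu_k+\|A_k-A\|)$. □

We now introduce the main tool. Define

$$\begin{aligned}b&=ra\|h\|^2,& e&=-a\,v^Th=-(\pi+v)^TA\pi,\\ Q&=(a\,h^TBh)^{1/2}=(a\,v^TBv-1)^{1/2},\qquad& \Lambda&=\max\{e,0\}^{\,r}\,Q^{1-r}.\end{aligned}$$

For an exact step on a quadratic, $Q^2=F_{k+1}/(F_k-F_{k+1})$. This quantity is nondecreasing along steepest descent (see [6]). It need not be so here, and the factor $e^r$ restores monotonicity.

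**Lemma 3.** *Let $s'$ be a successor of $s$, and let primes denote values at $s'$. Then*

$$e'=re+(1-r)b,\qquad bQ'\ge|e'|Q.\tag{10}$$

*Consequently $\Lambda'\ge\Lambda$. If $\Lambda'=\Lambda>0$, then $e'=e=b$ and $Q'=Q$.*

*Proof.* If $h=0$, then $b=e=\Lambda=0$. Also $\pi'=-v'$, so $e'=0$, and all claims hold.

Let $h\ne0$. We have $A\pi=a(h-v)$, $h^T\pi'=-\|h\|$, and $v^T\pi'=e/(a\|h\|)-r\|h\|$. Therefore

$$e'=-r\|h\|\,\pi^TA\pi'=-ra\|h\|\,(h-v)^T\pi'=re+(1-r)b .$$

The vectors $Bv'$ and $\pi$ are orthogonal in the inner product defined by $A$. Bessel's inequality for $\pi'$ in this inner product gives

$$a'\ge\frac{(v'^T\pi')^2}{v'^TBv'}+\frac{(\pi^TA\pi')^2}{a}=\frac1{v'^TBv'}+\frac{e'^2}{rb}.$$

Multiplying by

$$v'^TBv'=rQ^2/b\tag{11}$$

yields $Q'^2\ge e'^2Q^2/b^2$. This proves (10).

If $\Lambda>0$, then (10) and the weighted arithmetic-geometric mean inequality give

$$\Lambda'\ge\big(re+(1-r)b\big)(Q/b)^{1-r}\ge e^rQ^{1-r}=\Lambda .$$

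Equality forces $e=b$, hence $e'=e$, hence $Q'=Q$. □

For $i<j$ and $\rho=\rho_{ij}$, let $Z_{ij}$ be the set of states

$$v=\xi+\zeta,\qquad \pi=-\frac{\xi}{1-r\rho}-\frac{\zeta}{1+r\rho},\tag{12}$$

where $\xi\in E_i$, $\zeta\in E_j$, $\|\xi\|^2=(1-r\rho)/2$ and $\|\zeta\|^2=(1+r\rho)/2$. By (4), these states satisfy

$$\lambda_i=a(1-\rho)(1-r\rho),\qquad\lambda_j=a(1+\rho)(1+r\rho),\qquad h=\rho(\xi-\zeta).\tag{13}$$

So $\Psi$ acts on $Z_{ij}$ by $\zeta\mapsto-\zeta$, which is a zigzag. The sets $Z_{ij}$ are compact and disjoint, and by (9) they lie in the interior of $K$. On $Z_{ij}$ the function $\Lambda$ has the constant value

$$c_{ij}=\left(\frac{r\rho(\lambda_j-\lambda_i)}{2(1+r)}\right)^{r}\left(\frac{\rho}{\sqrt{1-\rho^2}}\right)^{1-r}.$$

The largest of these values is $c^*=c_{1m}$, and no other pair attains it.

**Lemma 4.** *Suppose that $\Lambda$ is constant along a complete orbit. If the constant is zero, then $h=0$ along the orbit. Otherwise the orbit lies in some $Z_{ij}$.*

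*Proof.* By (10) and boundedness, $e_{k+1}=(1-r)\sum_{t\ge0}r^tb_{k-t}$. If $h(s_k)\ne0$, then $e_{k+1}>0$, so $h(s_{k+1})\ne0$ and $\Lambda(s_{k+1})>0$. This proves the first claim.

If the constant is positive, Lemma 3 shows that $b$ and $Q$ are constant. By (11), so are $v^TBv$ and $a=(1+Q^2)/(v^TBv)$. Hence $\|h\|$ has the constant value $\rho=Q/\sqrt{1+Q^2}\in(0,1)$.

The coordinates of $(v_k,\pi_k)$ along an eigenvector with eigenvalue $\lambda$ are therefore multiplied at each step by

$$J_\lambda=\frac1\rho\begin{pmatrix}1&\lambda/a\\-1&r\rho^2-\lambda/a\end{pmatrix},\qquad\det J_\lambda=r,\qquad\operatorname{tr}J_\lambda=\frac{1+r\rho^2-\lambda/a}{\rho}.\tag{14}$$

A nonzero solution that is bounded on $\mathbb Z$ requires an eigenvalue of modulus one. Since $0<\det J_\lambda<1$, this eigenvalue is $\pm1$, and the solution lies in its eigenspace. It follows that $\lambda=a(1\mp\rho)(1\mp r\rho)$.

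Thus $v_k=\xi+(-1)^k\zeta$, and $\pi_0$ has the form (12). The equations $v_0^T\pi_0=-1$ and $v_1^T\pi_0=0$ give the required norms of $\xi$ and $\zeta$. Both vectors are nonzero, so $\rho=\rho_{ij}$ for the corresponding pair. □

We record a consequence of (13) and (14) for the constants $a,\rho$ of $Z_{ij}$.

**(J)** If $\lambda\in[\lambda_i,\lambda_j]$, then $|\operatorname{tr}J_\lambda|\le1+r$, and both eigenvalues of $J_\lambda$ have modulus at most one. Otherwise they are real, one has modulus greater than $1$, and the other has modulus less than $r$.

## 3. Convergence Analysis

The first lemma uses a Lyapunov function to control perturbed orbits, a standard technique in dynamics (compare [14]).

**Lemma 5.** *For every $\varepsilon>0$ there are $\delta,\eta>0$ and $N$ such that the following hold.*

*(i) Every infinite $\delta$-orbit satisfies either $\|h(s_k)\|\le\varepsilon$ for all large $k$, or $\operatorname{dist}(s_k,Z_{ij})\le\varepsilon$ for one pair $i<j$ and all large $k$.*

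*(ii) If a $\delta$-orbit has $\Lambda(s_{k_0})\ge c^*-\eta$, then $\Lambda(s_k)\ge c^*/2$ for $k\ge k_0$. If it is also infinite, then $\operatorname{dist}(s_k,Z_{1m})\le\varepsilon$ for $k\ge k_0+N$.*

*Proof.* Call $0$ and the numbers $c_{ij}$ *critical values*. We use the following consequence of compactness. Given $\delta$-orbits with $\delta\to0$, defined on index intervals that exhaust $\mathbb Z$, some subsequence converges termwise to a complete orbit.

Let $I=[u,w]$, with $0<u<w$, contain no critical value. We claim that for some $N_I$ and all small $\delta$, every $\delta$-orbit has two properties:

(a) $\Lambda$ does not lie in $I$ at $N_I$ consecutive indices;

(b) once $\Lambda\ge w$, it never afterwards falls below $u$.

If (a) failed, there would be a complete orbit with $\Lambda\in I$ throughout. Along it, $\Lambda$ increases to a limit in $I$. Shifting the index to $+\infty$ gives a complete orbit on which $\Lambda$ equals this limit, contrary to Lemma 4.

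By Lemma 3 and compactness, one step of a $\delta$-orbit lowers $\Lambda$ by less than $(w-u)/(N_I+1)$ when $\delta$ is small. Hence (b) follows from (a).

Next, compactness and Lemma 4 give $\eta$ and $N$ such that the following holds for all small $\delta$. Suppose that $c$ is critical and $|\Lambda(s_t)-c|\le2\eta$ for $|t-k|\le N$. Then $\|h(s_k)\|\le\varepsilon$ if $c=0$, and otherwise $s_k$ is within $\varepsilon$ of some $Z_{ij}$ with $c_{ij}=c$. We take $4\eta$ smaller than every gap between critical values.

Let $c^+$ denote the critical value following $c$. For $c=c^*$, put $c^+=4\eta+\max_K\Lambda$. Choose $\delta$ so that (a) and (b) hold for all the intervals

$$[c+\eta,c+2\eta],\qquad[c+\eta,c^+-\eta],\qquad[c-2\eta,c-\eta]\quad(\text{the last for }c>0).$$

Given an infinite $\delta$-orbit, let $c$ be the largest critical value for which $\Lambda(s_{k_0})\ge c-\eta$ at some index $k_0$. By (b), $\Lambda\ge c-2\eta$ from then on. If $\Lambda$ ever reached $c+2\eta$, it would remain in $[c+\eta,c^+-\eta]$, contrary to (a). Thus $|\Lambda(s_k)-c|\le2\eta$ for $k\ge k_0$.

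We may assume that $\varepsilon$ and $\delta$ are small. The pair $(i,j)$ then cannot change from one step to the next, because the sets $Z_{ij}$ are disjoint, compact and invariant. This proves (i) and the second part of (ii). The first part of (ii) follows from (b). □

**Theorem 6.** *Assume (P1), and consider infinite runs with $x_k\to x^*$.*

*(i) For every $\varepsilon>0$ there is $\nu>0$, depending only on $A,\theta,\varepsilon$, with the following property. If $\limsup\nu_k<\nu$, then $|q_k-\rho_{ij}|\le\varepsilon$ for some pair $i\le j$ and all large $k$.*

*(ii) If $\nu_k\to0$, then $q_k\to\rho_{ij}$ for some $i\le j$. Either $i=j$ and the convergence is superlinear, or $\operatorname{dist}(s_k,Z_{ij})\to0$ and*

$$\frac{f(x_{k+1})-f(x^*)}{f(x_k)-f(x^*)}\to\rho_{ij}^2,\qquad\frac{g_{k+1}^Tg_k}{\|g_{k+1}\|\|g_k\|}\to-\frac{\rho_{ij}}{\theta}.$$

*Proof.* Part (i) follows from Lemmas 2 and 5, since $\|h\|=\rho_{ij}$ on $Z_{ij}$.

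If $\nu_k\to0$, then Lemma 5(i) applies for every $\varepsilon$. Its alternatives exclude one another for small $\varepsilon$, so one of them holds for all $\varepsilon$. The last two limits follow from (12), because $F_k=(\tfrac12+o(1))\|g_k\|^2v_k^TBv_k$ and $v^TBv$ is constant on $Z_{ij}$. □

It remains to find out which pair is selected. For quadratics we use a classical theorem of Poincaré; see [15, Chapter 8].

**Lemma 7.** *Suppose that $u_{k+1}=\phi_ku_k+\psi_ku_{k-1}$, where $\phi_k\to\phi$ and $\psi_k\to\psi$, and that the roots of $w^2=\phi w+\psi$ have distinct moduli. Then either $u_k=0$ for all large $k$, or $u_{k+1}/u_k$ tends to one of the roots.*

**Theorem 8.** *Let $f$ be quadratic with Hessian $A$. Let $i$ and $j$ be the smallest and largest indices for which $g_0$ has a nonzero component in the corresponding eigenspace, and suppose that $i<j$. Then the exact run with $d_0=-g_0$ never terminates, $\operatorname{dist}(s_k,Z_{ij})\to0$, and $q_k\to\rho_{ij}$.*

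*Proof.* All gradients and directions lie in the span of the eigenspace components of $g_0$. So we may assume that the eigenvalues are simple and that all components of $g_0$ are nonzero. We must show that the pair $(1,m)$ is selected.

By (7), the states form an orbit. We have $e_0=0$ and $b_0>0$, so (10) gives $e_k>0$ for $k\ge1$. Hence $h(s_k)\ne0$, the run is infinite, and $\Lambda(s_k)\ge\Lambda(s_1)>0$. By Lemma 5, the states approach some $Z_{i'j'}$.

We now bound the extreme components of the gradient from below. For $z>0$ outside $[\lambda_1,\lambda_m]$, let $R=(A-zI)^{-1}$. For vectors $g,p$, put

$$U=g^TRg,\quad V=-g^TRp,\quad W=p^TARp,\quad D=UW-zV^2,\quad\Phi=V-D.$$

The function $\Phi$ is modeled on the integrals of the discrete Neumann system [16]. Using $AR=I+zR$, we see that it is unchanged by each of the following operations.

* If $g^Tp=-1$, replace $g$ by $g+tAp$, where $t=1/(p^TAp)$. Then $V$ becomes $\bar V=V-tW$, and $U$ becomes $U-t(1+zV+z\bar V)$.
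* If $g^Tp=0$, replace $p$ by $p-g/G$, where $G=\|g\|^2$. Then $V$ becomes $V+U/G$, and $W$ becomes $W+(1+2zV)/G+zU/G^2$.

Moreover, $D\ge0$ whenever $g^Tp=0$. For $z<\lambda_1$, this follows from $AR\succeq zR\succ0$ and the Cauchy-Schwarz inequality. For $z>\lambda_m$, we have $0\prec-AR\preceq-zR$, and so

$$z^2V^2=(g^TARp)^2\le(g^TARg)W\le zUW.$$

Let $V_k,D_k,\Phi_k$ be the values at $(g_{k+1},p_k)$. The two invariances give $\Phi_0=\Phi(g_0,0)=0$ and

$$\Phi_{k+1}=\Phi(g_{k+1},rp_k)=rV_k-r^2D_k=r\Phi_k+r(1-r)D_k.$$

Since $D_0=V_0$, it follows that

$$V_k\ge\Phi_k\ge(1-r)r^kV_0\ge0\qquad(k\ge1).\tag{15}$$

Let $\lambda$ be $\lambda_1$ or $\lambda_m$, and let a hat denote the corresponding coordinate. Multiply (15) by $|\lambda-z|$ and let $z\to\lambda$. This gives

$$|\hat g_{k+1}\hat p_k|\ge(1-r)r^k|\hat g_1\hat p_0|.$$

The right side is positive, because $\hat g_1=(1-\alpha_0\lambda)\hat g_0$ and $\lambda_1<1/\alpha_0<\lambda_m$. The left side equals $q_k|\hat v_{k+1}\hat\pi_k|$, and $q_k\hat\pi_k$ is bounded. Hence there is $C>0$ with

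$$Cr^k\le|\hat v_k|\le1.\tag{16}$$

Eliminating $\pi$ from (7) gives

$$q_k\hat v_{k+1}=\left(1-\frac\lambda{a_k}\right)\hat v_k+rq_{k-1}\frac{a_{k-1}}{a_k}\,(q_{k-1}\hat v_k-\hat v_{k-1}).$$

The limiting characteristic roots of this recurrence are the eigenvalues of $J_\lambda$. If $\lambda\notin[\lambda_{i'},\lambda_{j'}]$, then (J) and Lemma 7 contradict (16). Therefore $(i',j')=(1,m)$. □

Neither nonlinearity nor a favorable choice among sufficiently accurate steps removes this zigzag.

**Theorem 9.** *Assume (P1). Let $\mathcal C$ be a compact set of unit vectors, each with nonzero components in $E_1$ and $E_m$, and let $\varepsilon>0$. There are $\nu>0$ and $N'$ with the following property. Suppose that a run has $d_0=-g_0$ and $v_0\in\mathcal C$, and that $\|x_k-x^*\|\le\nu$ and $\nu_k\le\nu$ for all $k$. Then the run is infinite and*

$$|q_k-\rho(\kappa)|\le\varepsilon\qquad(k\ge N').$$

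*Proof.* Take $\delta,\eta,N$ from Lemma 5, for a sufficiently small tolerance. By Lemma 3 and Theorem 8, the continuous functions $v\mapsto\Lambda(\Psi^k(v,-v))$ increase to $c^*$ on $\mathcal C$. By Dini's theorem, one of them, say the one with index $k_0$, exceeds $c^*-\eta/2$ on all of $\mathcal C$.

The vector $h$ does not vanish along these model orbits. So for small $\nu$, formula (7) and continuity show that the run reaches index $k_0$ with $\Lambda(s_{k_0})\ge c^*-\eta$.

By Lemmas 2 and 5(ii), $\Lambda\ge c^*/2$ from then on. This keeps $\|h(s_k)\|$ away from zero, and for small $\nu$ it does the same for $q_k$. The run is therefore infinite, and Lemma 5(ii) gives the estimate. □

For strongly convex $f$, monotonicity makes the condition $\|x_k-x^*\|\le\nu$ automatic when $x_0$ is close enough to $x^*$.

We turn to exact runs from arbitrary initial data. On a small open ball $\mathcal B$ about $x^*$, the function $f$ is strongly convex and $x\mapsto g(x)$ is a $C^1$ diffeomorphism. Exact nonterminating steps within $\mathcal B$ define a $C^1$ map

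$$T:(g,p)\mapsto(g',p')$$

on an open subset of the hypersurface $g^Tp=-1$. This map is injective. Indeed, (5) recovers $p$ from $(g',p')$, and strict convexity then recovers $x$.

We use the coordinates $(\tau,s)$, where $\tau=\log\|g\|$. The next two lemmas show that every behavior other than the slowest zigzag is confined to a null set.

**Lemma 10.** *Assume (P1), and let $i<j$ with $(i,j)\ne(1,m)$. For small $\varepsilon$ and sufficiently negative $\tau_0$, the set $\mathcal W$ of points whose $T$-orbits remain forever in $\{\tau\le\tau_0,\ \operatorname{dist}(s,Z_{ij})\le\varepsilon\}$ has measure zero.*

*Proof.* As $t\to0$, the functions $t^{-2}F(x^*+ty)$ tend to $\frac12y^TAy$ in $C^2$ on compact sets. The method commutes with this scaling. By the implicit function theorem, near $Z_{ij}$ the map $T$ is therefore $C^1$-close to

$$T_0(\tau,s)=(\tau+\log\|h(s)\|,\ \Psi(s)),$$

with an error that tends to zero as $\tau\to-\infty$.

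Fix $s\in Z_{ij}$, and let $\Pi$ be the plane spanned by its vectors $\xi$ and $\zeta$. The derivative of $T_0^2$ at $(\tau,s)$ splits into two blocks.

The first block consists of the variations of $(v,\pi)$ orthogonal to $\Pi$. These change neither $a$ nor $\|h\|$ to first order. They are multiplied by the matrices $J_\lambda^2$.

The second block consists of the variations of $\tau$ and of the state within $\Pi$. Apply Lemma 5(ii) to the restriction of $A$ to $\Pi$, whose zigzag set is finite, and use continuity for the first $N$ steps. This shows that $s$ is a Lyapunov stable fixed point of $\Psi^2$ within $\Pi$, so its multipliers there have modulus at most one. The variable $\tau$ adds the multiplier $1$.

By (J), the expanding directions are thus exactly the expanding eigenspaces of $J_\lambda$ for eigenvalues $\lambda\notin[\lambda_i,\lambda_j]$. Let $P$ be the linear projection of $\mathbb R\times\mathbb R^{2n}$ onto their sum, along the contracting eigenspaces of these $J_\lambda$ and all remaining coordinates. Then $P$ is nonzero, is independent of $s$, and vanishes on $\mathbb R\times Z_{ij}$.

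There are an even integer $N$ and a constant $C\ge1$ such that the derivative $L$ of $T_0^N$ satisfies

$$\|PLw\|\ge(C+2)\|Pw\|,\qquad\|(I-P)Lw\|\le C\|(I-P)w\|\tag{17}$$

for all tangent vectors $w$. The same constants work for every $s\in Z_{ij}$, because the orthogonal matrices that commute with $A$ act transitively on $Z_{ij}$.

Suppose that two points of $\mathcal W$ differ by $\Delta\ne0$, with $\|(I-P)\Delta\|\le\|P\Delta\|$. Then $\|\Delta\|\le2\|P\Delta\|=O(\varepsilon)$. For small $\varepsilon$ and sufficiently negative $\tau_0$, the mean value inequality and (17) show that the difference $\Delta'$ of their images under $T^N$ satisfies

$$\|P\Delta'\|\ge(C+1)\|P\Delta\|\ge\|(I-P)\Delta'\|.$$

Iterating makes $\|P\Delta\|$ unbounded, which is impossible.

If $\mathcal W$ had positive measure, such a pair would exist near a density point, because the tangent spaces near $Z_{ij}$ contain unit vectors close to the range of $P$. Hence $\mathcal W$ is null. □

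The map $\Psi$ is singular where $h=0$, so superlinear runs need a different argument. We use the fact that the method contracts a natural volume at an almost constant rate.

**Lemma 11.** *Assume (P1) and (P2). If $\mathcal B$ is small enough, the points with an infinite $T$-orbit along which $q_k\to0$ form a set of measure zero.*

*Proof.* Choose $c>0$ with $6c\le\gamma$ and $1+c\le r^{-1/3}$. We first show that every such orbit satisfies one of the following:

(A) $q_k\le\|g_k\|^c$ for infinitely many $k$;

(B) $q_k$ and $\|h(s_k)\|$ are $O(r^k)$, and $|\tau_k|=O(r^{-k/3})$.

The states eventually lie in $K$, by Lemma 2. Suppose that (A) fails, and let $k$ be large. Then $|\tau_{k+1}|\le(1+c)|\tau_k|$, which gives the last part of (B). Also, $q_k$ and $q_{k+1}$ are both at least $\|g_k\|^{2c}$.

By (7) and (P2), $q_kv_{k+1}=h(s_k)+O(\|g_k\|^\gamma)$. Therefore $\|h(s_k)\|/q_k\to1$, the quantities $b_k$ and $Q_k^2$ are comparable to $q_k^2$, and

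$$s_{k+1}=\Psi(s_k)+O(\|g_k\|^{5c}).\tag{18}$$

Since $e$ and $Q^2$ are Lipschitz on $K$, (10) gives $e_{k+1}=re_k+(1-r+o(1))b_k$. So there is $C>0$ such that either $e_{k+1}\ge Cq_k^2$ for all large $k$, or $e_k\le-Cq_k^2$ for all large $k$.

In both cases, $|e_{k+1}|$ and $Q_{k+1}^2$ are at least a constant times $\|g_k\|^{4c}$. By (18), $e_{k+1}$ and $Q_{k+1}$ agree with their values at $\Psi(s_k)$ up to factors $1+O(\|g_k\|^c)$. Since $\sum\|g_k\|^c<\infty$, the products of these factors are bounded above and away from zero.

In the first case, Lemma 3 now keeps $\Lambda(s_k)$ away from zero. This contradicts $q_k\to0$, so the second case holds.

For a successor pair with $e,e'<0$, relations (10) and the arithmetic-geometric mean inequality give

$$|e|=r\,\frac{|e'|}{r^2}+(1-r)\frac br\ \ge\ \left(\frac{|e'|}{r^2}\right)^{r}\left(\frac{|e'|Q}{rQ'}\right)^{1-r}=\frac{|e'|}{r^{1+r}}\left(\frac Q{Q'}\right)^{1-r}.$$

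Hence $|e_k|/Q_k^{1-r}=O(r^{(1+r)k})$. The left side is at least a constant times $q_k^{1+r}$, and (B) follows.

Next we estimate volumes. On each hypersurface $g^Tp=\text{const}$, let $\omega$ be surface measure divided by $\|(g,p)\|$. It can be computed by integrating over the hyperplane in $p$, and then over $g$ with weight $1/\|g\|$. The same holds with $g$ and $p$ exchanged. On $g^Tp=-1$ this gives $\omega=d\tau\,dv\,d\pi$.

The map $T$ has two stages. For fixed $p$, the line search maps the hyperplane $g^Tp=-1$ into the hyperplane $g^Tp=0$. Let $H$ and $H'$ be the Hessians at the two ends of the step. The derivative of this stage on $p^\perp$ is

$$\left(I-\frac{H'pp^T}{p^TH'p}\right)H'H^{-1},$$

which is the identity when $H=H'$. For fixed $g'$, the second stage $p\mapsto rp-g'/\|g'\|^2$ multiplies hyperplane measure by $r^{n-1}$. Thus, for small $\mathcal B$, the Jacobian of $T$ with respect to $\omega$ is at least $r^{n-2/3}$.

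Choose $\beta>0$ with $\exp(-c(n-1)\beta/3)=r^n$, and define

$$\begin{aligned}X_k&=\{\|\pi+v\|\le\exp(c\tau/3),\ \ \tau\le-\beta k\},\\ Y_k&=\{\|\pi+v\|\le kr^k,\ \ \operatorname{dist}(v,E_1\cup\dots\cup E_m)\le kr^k,\ \ |\tau|\le kr^{-k/3}\}.\end{aligned}$$

The vector $\pi+v$ ranges over the $(n-1)$-dimensional space $v^\perp$, and each $E_i$ is a proper subspace. Therefore

$$\omega(X_k)=O(r^{nk}),\qquad\omega(Y_k)=O(k^{n+1}r^{(n-1/3)k}).$$

Along our orbit, $\|\pi_{k+1}+v_{k+1}\|=O(q_k)$ and $\tau_k/k\to-\infty$. In case (A), $q_k\le\|g_{k+1}\|^{c/2}$ infinitely often, so the $k$th point lies in $X_k$ infinitely often. In case (B),

$$Av_k-a_kv_k=A(\pi_k+v_k)-a_kh(s_k)=O(r^k),$$

so the $k$th point lies in $Y_k$ for all large $k$.

Since $T$ is injective,

$$\omega\big(T^{-k}(X_k\cup Y_k)\big)=O(k^{n+1}r^{k/3}).$$

This bound is summable, and the Borel-Cantelli lemma finishes the proof. □

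**Theorem 12.** *Assume (P1) and (P2). For Lebesgue almost every $(x_0,d_0)$ with $g_0^Td_0<0$, no exact run terminates at $x^*$, and every exact run that converges to $x^*$ satisfies*

$$\lim_{k\to\infty}\frac{\|g_{k+1}\|}{\|g_k\|}=\rho(\kappa).$$

*Proof.* We work on the $C^1$ hypersurface $\mathcal M=\{(x,p):g(x)^Tp=-1\}$. The map $(x_0,d_0)\mapsto(x_0,p_0)$ is a submersion, so it suffices to show that the exceptional set is null in $\mathcal M$.

The predecessors of a null set form a null set. To see this, note that a predecessor $(x,p)$ of $(x',p')$ satisfies

$$p=\theta\left(p'+\frac{g(x')}{\|g(x')\|^2}\right),\qquad x=x'-tp,\qquad g(x'-tp)^Tp=-1.$$

Where $p^T\nabla^2f(x)p\ne0$, the implicit function theorem expresses $(x,p)$ through countably many $C^1$ functions of $(x',p')$. Such functions carry null sets to null sets. The pairs with $p^T\nabla^2f(x)p=0$ form a null set, by (P2) and Fubini's theorem.

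A step that lands on $x^*$ has $p$ parallel to $x^*-x$. These pairs form a null set, since $n\ge2$.

An infinite exact run that converges to $x^*$ is eventually a $T$-orbit. If its rate is not $\rho(\kappa)$, then by Theorem 6 it enters one of the null sets of Lemmas 10 and 11. The exceptional initial data therefore lie in a countable union of iterated predecessors of null sets. □

Theorem 12 cannot be restricted to $d_0=-g_0$. Take $f(x)=\frac12\|x\|^2+\varepsilon\chi(x)x_1^2$, where $\varepsilon>0$ is small and $\chi$ is a smooth cutoff equal to one near the origin. From every distant point, the first steepest descent step lands on the minimizer.

**Corollary 13.** *Let $f$ be strongly convex and satisfy (P1) and (P2). Apply (2) and (3) with exact line searches. For almost every initial point and initial descent direction, $x_k\to x^*$ and*

$$\frac{\|g_{k+1}\|}{\|g_k\|}\to\frac{4(\kappa-1)}{3(\kappa+1)+\sqrt{\kappa^2+34\kappa+1}}=1-\frac6\kappa+O(\kappa^{-2}).\tag{19}$$

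*Proof.* The level set is compact, so each exact step lowers $f$ by at least a constant times $\|p_k\|^{-2}$. If the gradients stayed away from zero, (6) with $r_k=1/2$ would bound $\|p_k\|$, and $f(x_k)$ would tend to $-\infty$. So a run that does not terminate has $\liminf\|g_k\|=0$. Monotonicity and strong convexity then give $x_k\to x^*$. Now apply Theorem 12 and solve (4) with $r=1/2$. □

## 4. Numerical Results

We illustrate Lemma 3 and Theorem 8 with an example small enough to compute by hand. No proof depends on it.

Let $A=\operatorname{diag}(1,5)$ and $g_0=-d_0=(1,1)^T$, and apply SDYCG with exact line searches. The classical conjugate gradient method would finish in two steps. Theorem 8 predicts an infinite run with $q_k\to1/2$.

**Table 1:** SDYCG on a quadratic with $\kappa=5$.

| $k$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | limit |
|---|---|---|---|---|---|---|---|---|
| $q_k$ | 0.667 | 0.527 | 0.331 | 0.662 | 0.398 | 0.535 | 0.511 | 0.500 |
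| $\Lambda(s_k)^2$ | 0 | 0.149 | 0.150 | 0.159 | 0.178 | 0.188 | 0.191 | 0.192 |

The ratios $q_k$ oscillate, while $\Lambda$ increases at every step.

## 5. Conclusions

We have extended Akaike's description of steepest descent to a family of unrestarted conjugate gradient methods on nonlinear functions. Near a nondegenerate minimizer, with asymptotically exact line searches and a limiting spectral parameter $\theta>1$, only finitely many rates are possible. In the settings of Theorems 8 and 12, the method typically takes the slowest of them, and by (4)

$$1-\rho(\kappa)\sim\frac{\theta+1}{\theta-1}\cdot\frac2\kappa\qquad(\kappa\to\infty).$$

A fixed spectral parameter above one therefore gains only a constant factor over the worst case of steepest descent, and it loses the $\sqrt\kappa$ behavior of linear conjugate gradients. For SDYCG the factor is three.

The line search accuracy required in Theorems 6(i) and 9 depends on the problem. Coarse line searches, and spectral parameters that do not stay close to a fixed value above one, are not covered.

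## References

[1] J. Barzilai and J. M. Borwein, "Two-point step size gradient methods," *IMA Journal of Numerical Analysis*, vol. 8, pp. 141–148, 1988.

[2] E. G. Birgin and J. M. Martínez, "A spectral conjugate gradient method for unconstrained optimization," *Applied Mathematics and Optimization*, vol. 43, pp. 117–128, 2001.

[3] Y. H. Dai and Y. Yuan, "A nonlinear conjugate gradient method with a strong global convergence property," *SIAM Journal on Optimization*, vol. 10, pp. 177–182, 1999.

[4] G. Zhou and Q. Ni, "A spectral Dai-Yuan-type conjugate gradient method for unconstrained optimization," *Mathematical Problems in Engineering*, vol. 2015, Article ID 839659, 2015.

[5] H. Akaike, "On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method," *Annals of the Institute of Statistical Mathematics*, vol. 11, pp. 1–16, 1959.

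[6] L. Pronzato, H. P. Wynn, and A. A. Zhigljavsky, "Asymptotic behaviour of a family of gradient algorithms in $\mathbb R^d$ and Hilbert spaces," *Mathematical Programming*, vol. 107, pp. 409–438, 2006.

[7] Y. Huang, Y. H. Dai, X. W. Liu, and H. Zhang, "On the asymptotic convergence and acceleration of gradient methods," *Journal of Scientific Computing*, vol. 90, 2022.

[8] Y. H. Dai and X. Q. Yang, "A new gradient method with an optimal stepsize property," *Computational Optimization and Applications*, vol. 33, pp. 73–88, 2006.

[9] G. E. Forsythe, "On the asymptotic directions of the $s$-dimensional optimum gradient method," *Numerische Mathematik*, vol. 11, pp. 57–76, 1968.

[10] M. J. Colbrook, G. Stepaniants, and A. Townsend, "A complete resolution of Forsythe's conjecture: consequences for restarted Krylov methods and discrete dynamics," arXiv:2609.04659, 2026.

[11] M. J. D. Powell, "Some convergence properties of the conjugate gradient method," *Mathematical Programming*, vol. 11, pp. 42–49, 1976.

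[12] S. Das Gupta, R. M. Freund, X. A. Sun, and A. Taylor, "Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses," arXiv:2301.01530, 2023.

[13] S. Yang and Y. Yuan, "The sharp worst-case asymptotic rate of the Barzilai-Borwein method in $\mathbb R^d$ and Hilbert spaces," arXiv:2608.07839, 2026.

[14] M. Benaïm, "Dynamics of stochastic approximation algorithms," in *Séminaire de Probabilités XXXIII*, Lecture Notes in Mathematics 1709, pp. 1–68, Springer, 1999.

[15] S. Elaydi, *An Introduction to Difference Equations*, 3rd edition, Springer, 2005.

[16] J. Moser and A. P. Veselov, "Discrete versions of some classical integrable systems and factorization of matrix polynomials," *Communications in Mathematical Physics*, vol. 139, pp. 217–243, 1991.
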